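# Inference with Candidate Labels for Local Parts: A Short Proof by Covering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhang and Chen showed that the best candidate and the best non-candidate labeling of a sequence can be found efficiently when candidates are given for local parts, although both problems are hard for arbitrary candidate sets. Their positive result uses a modified Viterbi algorithm. This paper proves it without modifying the algorithm: the candidates form one product set, and the non-candidates form a union of product sets, one for each part. We also obtain both halves of the hardness theorem from a single reduction, and their comparison of large margin objectives from a termwise inequality.

**Keywords:** Structured Output Learning, Candidate Labels, Viterbi Algorithm, Max-Marginals

## 1 Introduction

In sequence labeling, an annotation often narrows down the correct output without determining it. A dictionary, for example, may allow a word to be a noun or a verb. Li, Zhang and Chen [1] formalized such supervision as *Candidate Labels for Local Parts* (CLLP). Their learner repeatedly needs the best labeling that agrees with the annotation and the best one that does not. Their main theorem [1, Theorem 2] says that both can be found in polynomial time.

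The second search appears to be the difficult one. Disagreeing with the annotation *somewhere* is a condition on the whole sequence, which suggests that the decoder must remember whether a disagreement has occurred. No such memory is needed. We can choose a part, forbid its candidate labels, leave all other parts free, and decode as usual. The best answer over all choices of the part is the best non-candidate. A labeling that disagrees in several parts is considered several times, which does not affect a maximum.

This paper makes three contributions:

1. We prove the main theorem from one set identity and the ordinary Viterbi recurrence, which we also prove. The argument extends to loss-augmented inference and gives linear running time.
2. We prove the hardness theorem [1, Theorem 1] with one construction that serves for both candidates and non-candidates.
3. We give a direct proof of the comparison of objectives [1, Theorem 3]. Thus all three theorems stated in the body of [1] are covered, under their original numbers.

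All proofs are in the supplementary material at the end of this paper. They use no result of [1] or of its supplement [2].

## 2 Related Work

The closest work is [1]. Its supplement [2] divides the hardness proof into two lemmas and gives the details of the modified Viterbi algorithm. Only the opening of [2] was available to us, so we compare with that algorithm as it is described in [1], and make no line-by-line comparison. The cutting plane iteration bounds of [2] are not treated here. Margins between compatible and incompatible outputs were studied earlier by Luo and Orabona [3] and by Lou and Hamprecht [4].

A general approach to global constraints is to enlarge the state of the decoder [5, 6]. For CLLP, one would count the violated parts and require a positive count or, by a familiar shortcut, keep one bit recording a violation. Either version needs new states, new transitions, and an invariant that explains the added state. The difference is that our proof needs none of these and leaves the decoder unchanged.

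Methods for listing the best solutions split the remaining search space into disjoint subproblems. This idea appears in Lawler [7], and Nilsson [8] applied it to graphical models. The second best labeling can be found from max-marginals [8, 9], and Sarawagi and Gupta [10] generate violating labelings position by position in large margin training. Our argument adapts these ideas. In particular, when there is just one candidate, Equation (8) below is the known formula for the second best score. What we add is the observation that excluding a whole product set is just as easy, and that an overlapping cover suffices.

## 3 Inference with Candidate Labels

### 3.1 Arbitrary Candidate Labeling Sets

Let $\mathbf{x}$ be a sequence of tokens, each taking one of $k$ labels, and let $\mathcal{Y}$ be the set of all its labelings. A labeling has score $F(\mathbf{y})=\langle\mathbf{w},\Psi(\mathbf{x},\mathbf{y})\rangle$. As usual in sequence labeling, $F$ is a sum of terms that each involve one token or two adjacent tokens. Given a nonempty candidate set $Y\subseteq\mathcal{Y}$, we seek

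$$\arg\max_{\mathbf{y}\in Y}F(\mathbf{y})\qquad\text{and}\qquad\arg\max_{\mathbf{y}\in\mathcal{Y}\setminus Y}F(\mathbf{y}).\tag{1}$$

If $Y=\mathcal{Y}$, the second search should report that there is no non-candidate.

The statement in [1] does not fix how an arbitrary $Y$ is presented. We allow a Boolean formula, a membership oracle, or a sorted list with random access.

**Theorem 1.** *Unless $P=NP$, neither problem in (1) can be solved for arbitrary $Y$ in time polynomial in $|\mathbf{x}|$. This holds for each of the three presentations, even when $k=2$.*

### 3.2 Candidate Labels for Local Parts

In CLLP, the sequence is divided into $M$ consecutive parts of at most $b$ tokens each, where $b$ is a constant. Let $S_j$ be the set of all labelings of part $j$, so that $|S_j|\le q:=k^b$. We write $\mathbf{y}=(y_1,\dots,y_M)$ with $y_j\in S_j$. With dummy end labels $y_0=y_{M+1}=*$, grouping the terms of the score gives

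$$F(\mathbf{y})=\sum_{j=1}^{M+1}g_j(y_{j-1},y_j).\tag{2}$$

Each part has a nonempty candidate set $Y_j\subseteq S_j$. Models of any fixed Markov order $r$ also have this form: merge the parts in consecutive groups of $r$, and take the product of the candidate sets in each group.

**Theorem 2 (main theorem).** *If $Y=Y_1\times\dots\times Y_M$, then both problems in (1) can be solved in polynomial time, with at most $M+1$ runs of the ordinary Viterbi algorithm.*

Call a set $A_1\times\dots\times A_M$ with $A_j\subseteq S_j$ a *box*. The Viterbi algorithm maximizes $F$ over any nonempty box. The theorem holds because $Y$ is a box and

$$\mathcal{Y}\setminus Y=\bigcup_{j=1}^{M}\;S_1\times\dots\times S_{j-1}\times(S_j\setminus Y_j)\times S_{j+1}\times\dots\times S_M.\tag{3}$$

Equation (3) does not depend on the sequence structure, so any decoder that is exact on boxes can take the place of Viterbi. For example, if the interaction graph of the parts has bounded treewidth, we can use the ordinary junction tree algorithm, since restricting the labels does not change the graph. This gives the extension to graphs mentioned in [1].

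### 3.3 Loss-Augmented Inference

Training adds a loss $\Delta(\overline{\mathbf{y}},\mathbf{y})$ to the score, where $\overline{\mathbf{y}}\in Y$ is the current estimate of the true labeling. Both losses named in [1] are covered.

**Corollary 1.** *Let $\Delta$ be the Hamming loss or the 0/1 loss, and replace $F(\mathbf{y})$ in (1) by $F(\mathbf{y})+\Delta(\overline{\mathbf{y}},\mathbf{y})$. Both problems remain hard in the setting of Theorem 1, and remain solvable in polynomial time in the setting of Theorem 2.*

### 3.4 Comparison of the Objectives

In this subsection $i=1,\dots,N$ indexes training instances. Instance $i$ has a finite label space $\mathcal{Y}_i$, a candidate set $Y_i$ of full labelings, and a true labeling $\mathbf{y}_i^*\in Y_i$. Let $C_1,C_2\ge0$, and let $\Delta\ge0$ be any loss with $\Delta(\mathbf{y},\mathbf{y})=0$. Put $s_i(\mathbf{y})=\langle\mathbf{w},\Psi(\mathbf{x}_i,\mathbf{y})\rangle$, $|t|_+=\max\{t,0\}$ and $\max\emptyset=-\infty$, and define

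$$h_i(\mathbf{y},A)=\Big|\max_{\mathbf{y}'\in A}\big[\Delta(\mathbf{y},\mathbf{y}')+s_i(\mathbf{y}')-s_i(\mathbf{y})\big]\Big|_+.\tag{4}$$

The CLLP objective is

$$\mathcal{J}_c(\mathbf{w},\{\mathbf{y}_i\})=\tfrac12\|\mathbf{w}\|^2+\sum_{i}\big[C_1h_i(\mathbf{y}_i,Y_i)+C_2h_i(\mathbf{y}_i,\mathcal{Y}_i\setminus Y_i)\big],\tag{5}$$

and the true objective is $\mathcal{J}_0(\mathbf{w})=\mathcal{J}_c(\mathbf{w},\{\mathbf{y}_i^*\})$. The Maximum Margin Set objective [3], as adapted in [1], is

$$\mathcal{J}_m(\mathbf{w})=\tfrac12\|\mathbf{w}\|^2+C_2\sum_i\Big|\max_{\mathbf{y}'\notin Y_i}\big[d_i(\mathbf{y}')+s_i(\mathbf{y}')\big]-\max_{\mathbf{y}\in Y_i}s_i(\mathbf{y})\Big|_+.\tag{6}$$

We allow any margin $d_i$ satisfying

$$d_i(\mathbf{y}')\le\Delta(\mathbf{y},\mathbf{y}')\qquad\text{for all }\mathbf{y}\in Y_i,\ \mathbf{y}'\notin Y_i.\tag{7}$$

The margin printed in [1, Equation (8)] is $\min_{\mathbf{y}\notin Y_i}\Delta(\mathbf{y}',\mathbf{y})$. It vanishes on non-candidates and therefore satisfies (7). The margin presumably intended is $\min_{\mathbf{y}\in Y_i}\Delta(\mathbf{y}',\mathbf{y})$, which satisfies (7) for every symmetric loss, including the Hamming and 0/1 losses.

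**Theorem 3.** *For every $\mathbf{w}$,*

$$\mathcal{J}_0(\mathbf{w})\ \ge\ \min_{\{\mathbf{y}_i\in Y_i\}}\mathcal{J}_c(\mathbf{w},\{\mathbf{y}_i\})\ \ge\ \mathcal{J}_m(\mathbf{w}).$$

*Consequently the optimal values satisfy $\mathcal{J}_0^*\ge\mathcal{J}_c^*\ge\mathcal{J}_m^*$.*

## 4 Accelerating with Max-Marginals

Theorem 2 already gives the polynomial bound asserted in [1]. To reach linear time, we let the $M$ searches in (3) share their work. Among all labelings in $\mathcal{Y}$ with $y_j=a$, let $\alpha_j(a)$ be the largest sum of the first $j$ terms of (2), and let $\beta_j(a)$ be the largest sum of the remaining terms. Then

$$\max_{\mathbf{y}\notin Y}F(\mathbf{y})=\max_{1\le j\le M}\ \max_{a\in S_j\setminus Y_j}\big[\alpha_j(a)+\beta_j(a)\big].\tag{8}$$

**Algorithm 1** Inference in three Viterbi passes

1. Run Viterbi on $Y$ and output the best candidate.
2. If $Y_j=S_j$ for all $j$, report that there is no non-candidate and stop.
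3. Run Viterbi on $\mathcal{Y}$ from the left to obtain $\alpha$, and from the right to obtain $\beta$.
4. Choose $(j,a)$ attaining (8). Join the optimal prefix and suffix at $y_j=a$, and output the result.

**Corollary 2.** *Algorithm 1 solves both problems of Theorem 2 in $O(Mq^2)$ operations. The same bound holds for their loss-augmented versions in Corollary 1.*

## 5 Conclusion

Inference in CLLP is tractable because the complement of a box is a union of $M$ boxes. An ordinary decoder therefore finds the best non-candidate as well as the best candidate, and on a sequence three passes suffice. The hardness theorem and the comparison of objectives have similarly short proofs.

## References

1. Li, C., Zhang, J., Chen, Z.: Structured output learning with candidate labels for local parts. In: ECML PKDD (2013)
2. Li, C., Zhang, J., Chen, Z.: Structured output learning with candidate labels for local parts: Supplementary materials. Microsoft Research (2013)
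3. Luo, J., Orabona, F.: Learning from candidate labeling sets. In: NIPS. pp. 1504–1512 (2010)
4. Lou, X., Hamprecht, F.A.: Structured learning from partial annotations. In: ICML. pp. 1519–1526 (2012)
5. Bauer, A., Görnitz, N., Biegler, F., Müller, K.R., Kloft, M.: Efficient algorithms for exact inference in sequence labeling SVMs. IEEE Transactions on Neural Networks and Learning Systems (2014)
6. Bauer, A., Nakajima, S.: Polynomial-time exact MAP inference on discrete models with global dependencies. arXiv:1912.12090 (2019)
7. Lawler, E.L.: A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. Management Science 18, 401–405 (1972)
8. Nilsson, D.: An efficient algorithm for finding the M most probable configurations in probabilistic expert systems. Statistics and Computing 8, 159–173 (1998)
9. Yanover, C., Weiss, Y.: Finding the M most probable configurations using loopy belief propagation. In: NIPS (2003)
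10. Sarawagi, S., Gupta, R.: Accurate max-margin training for structured output spaces. In: ICML (2008)
11. Cook, S.A.: The complexity of theorem-proving procedures. In: STOC. pp. 151–158 (1971)
12. Viterbi, A.J.: Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. IEEE Transactions on Information Theory 13, 260–269 (1967)

# Supplementary Material

## A Proof of Theorem 1

We reduce from satisfiability of Boolean formulas, which is NP-complete [11]. Let $\varphi$ be a formula in $m$ variables. By adding unused variables, we may assume that it has at most $m$ symbols. Take $m+1$ tokens with labels $0$ and $1$, let $F$ be $m+2$ times the last label, and put

$$G_\varphi=\{(\mathbf{z},\varphi(\mathbf{z})):\mathbf{z}\in\{0,1\}^m\}.$$

A best labeling in $G_\varphi$ ends in $1$ exactly when $\varphi$ is satisfiable. Now $G_\varphi$ is the set of candidates when $Y=G_\varphi$, and the set of non-candidates when $Y=G_{\neg\varphi}$.

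For either choice of $Y$, polynomial time suffices to write a formula for $Y$, to test membership, or to compute entry number $\mathbf{z}$ of its sorted list of $2^m$ elements. A polynomial time algorithm for either problem in (1) would therefore decide satisfiability in polynomial time. ∎

## B Proof of Theorem 2

We first recall why the Viterbi algorithm [12] maximizes $F$ over a nonempty box $A_1\times\dots\times A_M$. Put $A_0=A_{M+1}=\{*\}$ and $V_0(*)=0$. For $j=1,\dots,M+1$ and $a\in A_j$, compute

$$V_j(a)=\max_{c\in A_{j-1}}\big[V_{j-1}(c)+g_j(c,a)\big].\tag{9}$$

The prefixes in the box that end with $y_j=a$ are exactly the prefixes ending with some $c\in A_{j-1}$, followed by $a$. By induction, $V_j(a)$ is their best score. Tracing the maximizers back from $V_{M+1}(*)$ thus gives a best labeling in the box. This takes $O(Mq^2)$ operations on sums of at most $M+1$ entries of the tables $g_j$.

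The set $Y$ is a box, so one run finds the best candidate. A labeling lies outside $Y$ exactly when $y_j\notin Y_j$ for some $j$, which is Equation (3). Run the algorithm on each nonempty box in (3) and keep the best answer. If all these boxes are empty, there is no non-candidate. ∎

## C Proof of Corollary 1

In Section A, both losses lie in $[0,m+1]$, while a last label of $1$ earns $m+2$. So a best labeling in $G_\varphi$ still ends in $1$ exactly when $\varphi$ is satisfiable. For $\overline{\mathbf{y}}$ we may take the first element of $Y$.

In the setting of Theorem 2, the Hamming loss is a sum over tokens and can be absorbed into the $g_j$. The 0/1 loss equals $1$ everywhere except at $\overline{\mathbf{y}}\in Y$, so the search outside $Y$ is unchanged. Inside $Y$, it suffices to compare $\overline{\mathbf{y}}$ with a maximizer of $F$ over $Y\setminus\{\overline{\mathbf{y}}\}$, if that set is nonempty. Section B finds this maximizer when we use $Y_j$ as the label set of part $j$ and $\{\overline{y}_j\}$ as its candidate set. ∎

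## D Proof of Theorem 3

The first inequality holds because $\mathbf{y}_i=\mathbf{y}_i^*$ is a feasible choice. For the second, fix any $\mathbf{y}_i\in Y_i$. By (7), every $\mathbf{y}'\notin Y_i$ satisfies

$$\Delta(\mathbf{y}_i,\mathbf{y}')+s_i(\mathbf{y}')-s_i(\mathbf{y}_i)\ \ge\ d_i(\mathbf{y}')+s_i(\mathbf{y}')-\max_{\mathbf{y}\in Y_i}s_i(\mathbf{y}).$$

Maximizing over $\mathbf{y}'$ and applying $|\cdot|_+$ shows that each $C_2$ term of (5) is at least the corresponding term of (6). The $C_1$ terms are nonnegative, so $\mathcal{J}_c(\mathbf{w},\{\mathbf{y}_i\})\ge\mathcal{J}_m(\mathbf{w})$. Minimizing the resulting chain of inequalities over $\mathbf{w}$ gives the last claim. ∎

## E Proof of Corollary 2

Recurrence (9) on the box $\mathcal{Y}$ computes $\alpha$, and the same recurrence on the reversed sequence computes $\beta$. Once $y_j=a$ is fixed, the first $j$ terms of (2) and the remaining terms have no free variable in common. Hence the best labeling with $y_j=a$ is obtained by joining the optimal prefix and suffix, and its score is $\alpha_j(a)+\beta_j(a)$. Together with (3), this proves (8) and the correctness of Algorithm 1.

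The three passes cost $O(Mq^2)$ operations, and the last step costs $O(Mq)$. By Section C, the loss-augmented problems need at most two runs of Algorithm 1. ∎
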